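# The Effective Horizon of $L_p$ Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversary of a robust Markov decision process (RMDP) keeps pushing the system towards bad states, so the distant future should matter less than the discount factor suggests. We determine by how much, for $sa$-rectangular $L_p$-balls of radius $\beta$ inside the simplex, with $1<p<\infty$. The task is to find, in each of the $S$ states, an action whose optimal robust Q-value is within $\epsilon$ of the best. Known guarantees for this task grow polynomially with $H=1/(1-\gamma)$. We show, with no ergodicity assumption, that $H$ can be replaced by an explicit effective horizon $H_\epsilon$, of order $\min\{H,S,\epsilon^{-1/(p-1)}\}$ for fixed $\beta$. Robust value iteration needs $\tilde\Theta(H_\epsilon)$ iterations, and this is sharp jointly in $H$, $S$, $\beta$ and $\epsilon$. With a generative model, for fixed $\beta$ and large $H$ and $S$, the minimax number of samples per state-action pair is $\tilde\Theta(\epsilon^{-q\max\{2,q-1\}})$, where $q=p/(p-1)$. Planning in the empirical RMDP attains it. For Euclidean balls, the rate is $\epsilon^{-4}$.

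## 1 Introduction

RMDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) evaluate a policy under the worst kernel in an uncertainty set. Clavier, Le Pennec and Geist (2024a) analyze model-based learning for $L_p$-balls and solve these RMDPs by distributionally robust value iteration (DRVI). Unlike Derman et al. (2021) and Kumar et al. (2022), they require the perturbed kernel to stay in the simplex, which keeps the Bellman operator a $\gamma$-contraction.

This constraint has a second effect. Without it, a common radius subtracts the same penalty from every Q-value, and comparing two actions is exactly as hard as in the nominal MDP. With it, the adversary can do more damage in good states than in bad ones. Differences between states then fade, as if there were a second discount factor. This leads to our question:

*How far ahead must an $L_p$-robust agent look, and how many samples does it need, to choose its actions correctly when the horizon is arbitrarily long?*

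The range of the robust value function is $O(1/\beta)$, which suggests a horizon of $1/\beta$. Such a horizon does suffice for $p=1$ and $p=\infty$. We show that it fails for every $p$ in between.

Our **first contribution** is a contraction inequality in the span seminorm, valid for every nominal kernel, whose strength depends on the target accuracy. It gives the iteration complexity of DRVI up to a logarithm (Theorems 4.1 and 4.2).

Our **second contribution** is a sample complexity for model-based learning that stays bounded as $H\to\infty$ (Theorem 5.1). If the action gap exceeds $\epsilon$, the learned policy is exactly optimal.

Our **third contribution** is a matching lower bound for all learning algorithms (Theorem 5.2). For large $H$ and $S$, the exponent of $1/\epsilon$ exceeds 2 for every $p\in(1,\infty)$, and it changes form at $p=3/2$.

## 2 Related Work

For an $\epsilon$-optimal policy, Clavier et al. (2024a) give $\tilde O(H^4/\epsilon^2)$ samples per pair, and $\tilde O(H^3/\epsilon^2)$ for small radii. Shi et al. (2023) prove the sharp rate $H^2\min\{H,1/\beta\}/\epsilon^2$ for total variation, and Clavier et al. (2024b) give the same leading term for general $L_p$ norms. These last two works use the $O(1/\beta)$ range of the value function, but errors still accumulate over $H$ steps. Our results concern this accumulation.

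Span contraction is classical under ergodicity conditions (Puterman, 1994, Section 6.6). Xu et al. (2025) prove a seminorm contraction for robust average-reward policy evaluation, assuming an irreducible aperiodic nominal chain and a restricted radius. Yang et al. (2026) obtain minimax rates for unichain average-reward RMDPs with total variation balls. Their criterion is the gain, which does not control the choice of action in transient states. Asadi et al. (2026) study exact computation for $L_p$ RMDPs at a constant discount factor. Action gaps appear in non-robust RL in Farahmand (2011) and Zanette et al. (2019).

**Table 1.** Cost of finding actions within $\epsilon$ of the best, for fixed $\beta$ and $p$, without logarithms. The last two rows have matching lower bounds.

| | DRVI iterations | Samples per pair |
|---|---|---|
| Clavier et al. (2024a) | $H$ | $H^4/\epsilon^2$ |
| Clavier et al. (2024b), leading term | $H$ | $H^2/\epsilon^2$ |
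| Here, $p\ge 3/2$ | $\min\{H,S,\epsilon^{-(q-1)}\}$ | $\min\{H,S,\epsilon^{-(q-1)}\}^2/\epsilon^2$ |
| Here, $p>1$, large $H$ and $S$ | $\epsilon^{-(q-1)}$ | $\epsilon^{-q\max\{2,q-1\}}$ |

## 3 Preliminaries

Throughout, $1<p<\infty$, $q=p/(p-1)$, $\beta\in(0,1/2]$ and $\epsilon\in(0,1]$. Positive constants $c_p,C_p$ depend only on $p$ and may change between occurrences. The notation $\tilde\Theta$ hides logarithms of $S$, $A$, $1/\beta$ and $1/\epsilon$, but not of $H$. We write $\mathbf 1_s$ for the point mass at $s$, $\mathrm{sp}(v)=\max v-\min v$, and $\psi(t)=\operatorname{sign}(t)|t|^{p-1}$. Scalar functions act on vectors coordinatewise.

### 3.1 Robust Markov Decision Process

There are $S$ states and $A$ actions, known rewards $r(s,a)\in[0,1]$, a discount $\gamma\in[0,1)$, and nominal rows $P_{s,a}$ in the simplex $\Delta$ over states. Define
$$\kappa_P(V)=\min\{\mu V:\ \mu\in\Delta,\ \|\mu-P\|_p\le\beta\},$$
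$$Q_V(s,a)=r(s,a)+\gamma\,\kappa_{P_{s,a}}(V),\qquad TV(s)=\max_a Q_V(s,a).$$
The optimal robust value $V^*$ is the fixed point of $T$, and $Q^*=Q_{V^*}$. DRVI starts from $V_0=0$ and computes $Q_{k+1}=Q_{V_k}$ and $V_{k+1}=TV_k$. Acting greedily on $Q_k$ means looking $k$ steps ahead.

We use two known facts, both proved in Appendix A for completeness. The first is the range bound of Shi et al. (2023) and Clavier et al. (2024b). The second is a form of the two-parameter dual of Clavier et al. (2024a), with an explicit bound on the multiplier.

**Lemma 3.1.** $V^*$ and all the $V_k$ have span at most $2/\beta$.

**Lemma 3.2.** Suppose $\kappa_P(V)>\min V$. Let $\mu$ be a minimizer, $y=\mu-P$ and $m=\|y\|_1/2$. Then $\|y\|_p=\beta$, and there are $\omega\in(\min V,\max V)$ and $0<\lambda\le m\,\mathrm{sp}(V)\beta^{-p}$ such that
$$W:=\min\{V,\ \omega+\lambda P^{p-1}\}=\omega-\lambda\psi(y).$$
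Moreover, $W=V$ on the support of $\mu$, and $\kappa_P(V)-\kappa_{P'}(V)\le(P-P')W$ for all $P'\in\Delta$.

### 3.2 Generative Model and Criterion

We draw $N$ independent next states from each $P_{s,a}$. The empirical RMDP has the empirical rows $\hat P_{s,a}$ as nominal rows, and hats denote its operators and values.

**Definition 3.3.** A deterministic policy $\pi$ is *$\epsilon$-correct* if $V^*(s)-Q^*(s,\pi(s))\le\epsilon$ for all $s$. The *gap* of an RMDP is the smallest positive value of $V^*(s)-Q^*(s,a)$.

A deterministic policy whose robust value is within $\epsilon$ of $V^*$ is $\epsilon$-correct. Conversely, an $\epsilon$-correct policy is $H\epsilon$-optimal, and it is exactly optimal if the gap exceeds $\epsilon$. If $\mathrm{sp}(Q-Q^*)\le\epsilon$, with the span taken over all pairs, then every greedy policy of $Q$ is $\epsilon$-correct.

The lower bounds concern the following long-horizon regime. The upper bounds do not need it.

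**Assumption 3.4.** $\beta\le1/4$, $H\ge4/\beta$, $A\ge2$, $S\ge C_p$ and $\epsilon\le c_p$.

## 4 The Effective Horizon of $L_p$-balls

Define
$$H_\epsilon=\min\left\{H,\ \frac S\beta,\ \frac1\beta\Big(\frac{S}{\beta\epsilon}\Big)^{1/p},\ \bar H_\epsilon\right\},\qquad \bar H_\epsilon=\frac1\beta\Big(\frac1{\beta^2\epsilon}\Big)^{q-1}.$$
Equivalently, $1/H_\epsilon=\max\{1-\gamma,\rho\}$, where
$$\rho=\beta\max\big\{1/S,\ (\beta\epsilon/S)^{1/p},\ (\beta^2\epsilon)^{q-1}\big\}.$$
If $H$ and $S$ are both at least $\bar H_\epsilon$, then $H_\epsilon=\bar H_\epsilon$.

**Theorem 4.1.** Let $c_0=16^{-q}/24$. For every RMDP and all $V,V'$ of span at most $2/\beta$,
$$\mathrm{sp}(TV-TV')\le\Big(1-\frac{c_0}{H_\epsilon}\Big)\mathrm{sp}(V-V')+\frac{c_0}{H_\epsilon}\,\epsilon. \tag{1}$$
Consequently, $\mathrm{sp}(Q_k-Q^*)\le\epsilon$ for all $k\ge C_pH_\epsilon\log(4/(\beta\epsilon))$.

**Theorem 4.2.** For all parameters satisfying Assumption 3.4, there is an RMDP with gap at least $2\epsilon$ in which the greedy policy of $Q_k$ is not $\epsilon$-correct for any $1\le k\le c_pH_\epsilon$.

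### 4.1 Discussion

The quantity $(S/\epsilon)^{1/p}$ is a weighted geometric mean of $S$ and $\epsilon^{-(q-1)}$. For fixed $\beta$ we therefore have $H_\epsilon\asymp\min\{H,S,\epsilon^{-1/(p-1)}\}$. Uniformly over state spaces and discount factors, the span error of DRVI decays like $k^{-(p-1)}$, up to logarithms, and no faster.

The endpoints behave differently. For $p\in\{1,\infty\}$, the adversary can always concentrate mass on the worst state, and the span contracts linearly at rate $1-\Omega(\beta)$ (Appendix B.3). For $1<p<\infty$, spreading mass is strictly cheaper than concentrating it. Many nearly worst states can then absorb the perturbation, and the process takes a long time to reach the worst one.

The dimension-free part of Theorem 4.1 extends to $s$-rectangular balls, with $\beta$ replaced by $\beta A^{-1/p}$ (Proposition B.1).

### 4.2 Sketch of Proof

Two worst-case rows may overlap in mass only $O(\beta/S)$, so the usual ergodicity coefficient cannot give a dimension-free bound. We use instead that each row puts mass *near* the minimum of $V$.

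**Lemma 4.3.** If $\mathrm{sp}(V)\le2/\beta$, every minimizer in $\kappa_P(V)$ gives mass at least $16^{-q}\rho$ to $\{s:V(s)\le\min V+\epsilon/8\}$.

Different rows may use disjoint parts of this set, and the set moves with $V$. The property is nevertheless enough.

**Lemma 4.4.** Let $\kappa_i(U)=\min_{\mu\in\mathcal U_i}\mu U$ for a family of nonempty compact sets $\mathcal U_i\subseteq\Delta$, and let $d=\mathrm{sp}(V'-V)$. Suppose that, for each $i$ and each $U$ on the segment $[V,V']$, some minimizer gives mass at least $\theta$ to $\{U\le\min U+d/8\}$. Then all the numbers $\kappa_i(V')-\kappa_i(V)$ lie in one interval of length $(1-\theta/24)d$.

Appendix B proves both lemmas and Theorem 4.1. For Theorem 4.2, we place one sink among many states that are only $\Theta(\epsilon)$ better. The adversary needs almost its whole budget to block transitions to high-value states, so only $O(\rho)$ mass per step leaks to the sink (Appendix D).

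## 5 Horizon-free Minimax Sample Complexity

Let
$$\eta=\frac{\beta\epsilon}{H_\epsilon}\ \ge\ (\beta^2\epsilon)^q,\qquad \bar N_\epsilon=(\beta^2\epsilon)^{-2q}+\beta^{-q}(\beta^2\epsilon)^{-q(q-1)}.$$

**Theorem 5.1.** Let $\delta\in(0,1)$ and
$$N\ge C_p\Big(\eta^{-2}\log\frac{SA}{\eta\delta}+\beta^{-q}\eta^{-\max\{1,q-1\}}\Big).$$
With probability at least $1-\delta$, $\mathrm{sp}(\hat Q^*-Q^*)\le\epsilon$. On this event, every $\epsilon_{\rm opt}$-correct policy of the empirical RMDP is $(\epsilon+\epsilon_{\rm opt})$-correct in the true one.

**Theorem 5.2.** Under Assumption 3.4, suppose an algorithm uses $N$ samples per pair and returns an optimal policy with probability at least $3/4$ in every RMDP with gap at least $2\epsilon$.

1. We have $N\ge c_p\beta\eta^{-2}$. If $S\ge\bar H_\epsilon$, then $N\ge c_p\eta^{-2}$.
2. If $p<2$, $H\ge\bar H_\epsilon$ and $S\ge\bar N_\epsilon$, then
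$$N\ge c_p\,\beta^{-q}\eta^{-(q-1)}\big(\log(1/\eta)\big)^{-4q/(2-p)}.$$

When $H\ge\bar H_\epsilon$ and $S\ge\bar N_\epsilon$, we have $\eta=(\beta^2\epsilon)^q\le\beta^q$. For $p\ge2$, the term $\eta^{-2}$ then dominates. The two theorems thus give the following.

**Corollary 5.3.** Under Assumption 3.4, if $H\ge\bar H_\epsilon$ and $S\ge\bar N_\epsilon$, the minimax number of samples per pair for finding an $\epsilon$-correct policy is $\tilde\Theta(\bar N_\epsilon)$.

### 5.1 Discussion

Corollary 5.3 is sharp in both $\beta$ and $\epsilon$. For $p=2$, the effective horizon is $\beta^{-3}\epsilon^{-1}$ and the sample complexity is $\beta^{-8}\epsilon^{-4}$. For fixed $\beta$ and $p\ge3/2$, the bounds match at $H_\epsilon^2/\epsilon^2$ for all $H$ and $S$ allowed by Assumption 3.4. Relative to the previous $H^2/\epsilon^2$, this saves a factor $(H/H_\epsilon)^2$, which is unbounded.

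The lower bounds also apply to deterministic policies with $\|V^*-V^\pi\|_\infty\le\epsilon$. Take $p\le5/4$, fixed $\beta$, $H=\bar H_\epsilon$ and $S=\lceil\bar N_\epsilon\rceil$. The bound $\epsilon^{-q(q-1)}$ then exceeds $H^4/\epsilon^2\asymp\epsilon^{-(4q-2)}$ polynomially. So for these $p$, a rate $\tilde O(H^4/\epsilon^2)$ cannot hold uniformly in $S$ for this criterion. Clavier et al. (2024a) state their bound for all $p\ge1$, but their concentration argument treats $p=1$ and $p\ge2$.

### 5.2 Sketch of Proof

Inequality (1) says that an error $\zeta$ in the Bellman operator moves its fixed point by $O(\epsilon+\zeta H_\epsilon)$ in span. For fixed $\beta$, optimizing over $\epsilon$ gives $O(\zeta^{1/q})$. It remains to estimate the operator at the single deterministic vector $V^*$.

**Lemma 5.4.** Fix $V$ with $\mathrm{sp}(V)\le B$, and let $\hat P$ be the empirical law of $N$ samples from $P$. With probability at least $1-\delta$,
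$$|\kappa_{\hat P}(V)-\kappa_P(V)|\le C_pB\left(\sqrt{\frac{\log(N/(\beta\delta))}{N}}+(\beta^qN)^{-\min\{1,p-1\}}\right).$$

In the lower bound, the correct action reveals whether the adversary can afford to block all high-value transitions of one row. That cost involves the power sum $\sum_sP(s)^p$. Perturbing the total mass of these transitions gives part 1. Perturbing how the mass is split among rare states gives part 2. Full proofs are in Appendices C and D.

## 6 Conclusion

Inside the simplex, $L_p$ robustness acts as a discount whose strength depends on the accuracy required. It makes the cost of choosing actions independent of the horizon, at a sharp polynomial price in $1/\epsilon$.

Some cases remain open. Our sample bounds do not match for intermediate $S$ when $p<3/2$, and their dependence on $\beta$ need not match outside Corollary 5.3. The iteration lower bound is specific to DRVI. For $s$-rectangular sets we prove only the planning upper bound.

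## Appendix A. Overview and useful inequalities

This appendix proves the preliminary lemmas. Appendix B proves Theorem 4.1, Appendix C proves Theorem 5.1, and Appendix D proves both lower bounds.

We often use $(p-1)(q-1)=1$, $p(q-1)=q$ and $H_{\epsilon/2}\le2^qH_\epsilon$. Since $\kappa_P$ is monotone and commutes with adding constants,
$$\mathrm{sp}(TV-TV')\le\mathrm{sp}(Q_V-Q_{V'})\le\gamma\,\mathrm{sp}(V-V'). \tag{2}$$
The state $s_0$ always denotes a minimizer of the vector $V$ under discussion.

**Proof of Lemma 3.1.** The law $(1-\beta/2)P+(\beta/2)\mathbf 1_{s_0}$ is feasible. Hence $0\le\kappa_P(V)-\min V\le(1-\beta/2)\mathrm{sp}(V)$, and $\mathrm{sp}(TV)\le1+(1-\beta/2)\mathrm{sp}(V)$. Induct on $k$ and pass to the limit. ∎

**Proof of Lemma 3.2.** The problem is convex, and $\mu=P$ strictly satisfies its only non-affine constraint, $\|y\|_p^p\le\beta^p$. The KKT conditions give $\lambda\ge0$ and $\omega\in\mathbb R$ such that $W:=\omega-\lambda\psi(y)\le V$, with equality on the support of $\mu$. If $\lambda=0$, then $\mu V=\min V$, which is excluded. So $\lambda>0$ and $\|y\|_p=\beta$.

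Where $\mu(s)=0$, we have $W(s)=\omega+\lambda P(s)^{p-1}\le V(s)$. Elsewhere $y(s)>-P(s)$, so $V(s)=W(s)<\omega+\lambda P(s)^{p-1}$. This proves the formula for $W$.

The vector $y$ has a positive coordinate, where $V=W<\omega$, and a negative one, where $V\ge W>\omega$. Hence $\omega\in(\min V,\max V)$ and $\min V\le W\le\max V$. As $y$ sums to zero, $\lambda\beta^p=-yW\le m\,\mathrm{sp}(V)$.

Finally, $\kappa_P(V)=\mu W=PW-\lambda\beta^p$ and $\|W-\omega\|_q=\lambda\beta^{p-1}$. For any $\mu'$ feasible at $P'$, Hölder's inequality gives $\mu'V\ge\mu'W\ge P'W-\lambda\beta^p$. Subtracting proves the last claim. ∎

## Appendix B. Contraction at a given accuracy

### B.1 The two lemmas

**Proof of Lemma 4.3.** If $\kappa_P(V)=\min V$, the mass is 1. Otherwise apply Lemma 3.2, noting that $\beta/2\le m\le1$.

Suppose $\omega\le\min V+\epsilon/8$. Every state with $y(s)>0$ has $V(s)<\omega$, so the mass is at least $m\ge\beta/2\ge\rho/2$.

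Suppose instead $\omega>\min V+\epsilon/8$, and let $v=y(s_0)$. Since $W(s_0)=\min V=\min W$, the number $v$ is the largest coordinate of $y$. Therefore
$$m\le Sv,\qquad v^{p-1}=\frac{\omega-\min V}{\lambda}\ge\frac{\beta^p}{m}\cdot\frac{\beta\epsilon}{16}.$$
The first inequality gives $v\ge\beta/(2S)$. The second, with $m\le Sv$, gives $v\ge\beta(\beta\epsilon/(16S))^{1/p}$. With $m\le1$ it gives $v\ge\beta(\beta^2\epsilon/16)^{q-1}$. Thus $\mu(s_0)\ge v\ge16^{-q}\rho$. ∎

**Proof of Lemma 4.4.** After adding a constant to $V'$, we may assume that $D=V'-V$ satisfies $0\le D\le d$. Put $U_t=V+tD$ and $g(t)=\min U_t$. For $t\le t'$, both $g(t')-g(t)$ and $\kappa_i(U_{t'})-\kappa_i(U_t)$ lie in $[0,(t'-t)d]$. We distinguish two cases, which do not depend on $i$.

*Case $g(1)-g(0)\le d/2$.* Let $\mu\in\mathcal U_i$ be the given minimizer at $U_{3/4}$. If $U_{3/4}(s)\le g(3/4)+d/8$, then
$$\tfrac34D(s)=U_{3/4}(s)-U_0(s)\le g(1)+\tfrac d8-g(0)\le\tfrac{5d}8.$$
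So $D\le5d/6$ on a set of $\mu$-mass at least $\theta$. It follows that
$$\kappa_i(U_1)-\kappa_i(U_{3/4})\le\tfrac14\mu D\le\tfrac d4-\tfrac{\theta d}{24}.$$
Hence $\kappa_i(V')-\kappa_i(V)\in[0,d-\theta d/24]$ for all $i$.

*Case $g(1)-g(0)>d/2$.* Let $\mu$ be the given minimizer at $U_{1/4}$. If $U_{1/4}(s)\le g(1/4)+d/8$, then
$$\tfrac34D(s)=U_1(s)-U_{1/4}(s)\ge g(1)-g(0)-\tfrac d4-\tfrac d8\ge\tfrac d8.$$
So $D\ge d/6$ on a set of $\mu$-mass at least $\theta$, and $\kappa_i(U_{1/4})-\kappa_i(U_0)\ge\mu D/4\ge\theta d/24$. Hence $\kappa_i(V')-\kappa_i(V)\in[\theta d/24,d]$ for all $i$. ∎

### B.2 Proof of Theorem 4.1

Let $d=\mathrm{sp}(V-V')$. If $d\le\epsilon$, the right side of (1) is at least $d$, and (2) suffices.

Let $d>\epsilon$. All vectors on $[V,V']$ have span at most $2/\beta$. By Lemma 4.3, Lemma 4.4 applies to the balls indexed by $(s,a)$, with $\theta=16^{-q}\rho$. Taking maxima over actions keeps the differences in the same interval, so
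$$\mathrm{sp}(TV-TV')\le\gamma(1-c_0\rho)d\le(1-c_0/H_\epsilon)d.$$
This proves (1). Iterating it at accuracy $\epsilon/2$, and using Lemma 3.1 and (2), gives
$$\mathrm{sp}(Q_{k+1}-Q^*)\le\mathrm{sp}(V_k-V^*)\le\frac\epsilon2+\frac2\beta\exp\Big(-\frac{c_0k}{H_{\epsilon/2}}\Big).\qquad∎$$

### B.3 Endpoints and $s$-rectangular sets

For $p\in\{1,\infty\}$, choose a minimizer $\mu$ with the largest $\mu(s_0)$, and suppose $\mu(s_0)<\beta/2$.

- For $p=1$, no other coordinate of $y=\mu-P$ is positive, since that excess could be moved to $s_0$. Then $\|y\|_1=2y(s_0)<\beta$, and more mass can be moved to $s_0$.
- For $p=\infty$, no other coordinate can be lowered, so $\mu(s)=(P(s)-\beta)_+$ for $s\ne s_0$. Then $\mu(s_0)\ge\sum_s\min\{P(s),\beta\}\ge\beta$.

Both cases are contradictory. Lemma 4.4 with $\theta=\beta/2$ now gives a span contraction with factor $\gamma(1-\beta/48)$.

Return to $1<p<\infty$. The $s$-rectangular operator is
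$$TV(s)=\max_{\pi}\ \min_{(\mu_a)}\ \sum_a\pi_a\big(r(s,a)+\gamma\mu_aV\big),$$
where $\pi$ is a law on actions, $\mu_a\in\Delta$, and $\sum_a\|\mu_a-P_{s,a}\|_p^p\le\beta^p$.

**Proposition B.1.** Let $\beta_A=\beta A^{-1/p}$. The iterates of this operator from 0 have span at most $2/\beta_A$. For vectors of span at most $2/\beta_A$, inequality (1) holds with $c_0=32^{-q}/24$ and with $\min\{H,\beta_A^{-1}(\beta_A^2\epsilon)^{-(q-1)}\}$ in place of $H_\epsilon$.

*Proof.* Mixing every row with $\mathbf 1_{s_0}$ at weight $\beta_A/2$ is feasible. This gives the range bound $B=2/\beta_A$ as in Lemma 3.1.

Fix $s$, $\pi$ and $V$ with $\min V=0$ and $\max V\le B$. Let $(\mu_a)$ be a minimizer, $y_a=\mu_a-P_{s,a}$ and $g=\epsilon/8$. The KKT conditions read $\pi_aV+\lambda\psi(y_a)\ge\omega_a$, with equality on the support of $\mu_a$. If $\lambda=0$, then $\sum_a\pi_a\mu_a$ is supported on $\{V=0\}$.

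If $\lambda>0$, the budget is exhausted. Multiply the conditions by $y_a$ and sum. Since $y_a\le0$ off the support of $\mu_a$, we get $\lambda\beta^p\le-\sum_a\pi_ay_aV\le B$.

For $\pi_a>0$, put $v_a=(\pi_ag\beta^p/(2B))^{q-1}\le1$. We claim that $\mu_a\{V\le g\}\ge v_a$. We may assume that $\mu_a$ charges a state $s'$ with $V(s')>g$. If $\omega_a\ge\pi_ag/2$, the condition at $s_0$ gives $y_a(s_0)\ge v_a$. Otherwise, equality at $s'$ gives $y_a(s')\le-v_a$. The positive part of $y_a$ then has mass at least $v_a$, and it lies in $\{\pi_aV<\omega_a\}\subseteq\{V\le g\}$. This proves the claim.

Since $\|\pi\|_q\ge A^{-1/p}$, we have $\sum_a\pi_av_a\ge\beta_A(\beta_A^2\epsilon/32)^{q-1}$. Apply Lemma 4.4 to the sets of mixtures $\sum_a\pi_a\mu_a$, indexed by $(s,\pi)$, and conclude as in B.2. ∎

## Appendix C. The sample upper bound

**Proof of Lemma 5.4.** We follow the decomposition of Clavier et al. (2024a) into a fixed-threshold term and a data-dependent correction. The bound on $\lambda$ in Lemma 3.2 makes the correction independent of $S$.

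Assume $\min V=0$. Put $\Lambda=B\beta^{-p}$ and $\Theta=[0,B]\times[0,\Lambda]$. For $(\omega,\lambda)\in\Theta$, let
$$W^P_{\omega,\lambda}=\min\{V,\omega+\lambda P^{p-1}\}\in[0,B]^S.$$
For every $P\in\Delta$, some $(\omega,\lambda)\in\Theta$ satisfies
$$\kappa_P(V)-\kappa_{P'}(V)\le(P-P')W^P_{\omega,\lambda}\qquad\text{for all }P'\in\Delta. \tag{3}$$
This is Lemma 3.2 when $\kappa_P(V)>0$. Otherwise take $\omega=\lambda=0$.

By (3), changing one sample changes $\kappa_{\hat P}(V)$ by at most $B/N$. By McDiarmid's inequality, $\kappa_{\hat P}(V)$ is within $B\sqrt{\log(2/\delta)/(2N)}$ of its mean with probability at least $1-\delta$. Inequality (3) also gives $\mathbb E\kappa_{\hat P}(V)\ge\kappa_P(V)$, and
$$\kappa_{\hat P}(V)-\kappa_P(V)\le\sup_\Theta(\hat P-P)W^P_{\omega,\lambda}+\sup_\Theta(\hat P-P)\big(W^{\hat P}_{\omega,\lambda}-W^P_{\omega,\lambda}\big).$$
It remains to bound the expectations of these two terms.

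*First term.* Round $(\omega,\lambda)$ down to a grid $\Gamma$ of mesh $B/N$, so that $|\Gamma|\le(N+1)(N\beta^{-p}+1)$. Each coordinate of $W^P_{\omega,\lambda}$ moves by at most $2B/N$. The sub-Gaussian maximal inequality bounds the expectation by $B\sqrt{\log|\Gamma|/(2N)}+4B/N$.

*Second term, $p\le2$.* Since $|a^{p-1}-b^{p-1}|\le|a-b|^{p-1}$, the term is at most $\Lambda\|\hat P-P\|_p^p$. Let $Z=\hat P(s)-P(s)$. If $NP(s)\ge1$, then
$$\mathbb E|Z|^p\le(P(s)/N)^{p/2}\le P(s)N^{1-p}.$$
Otherwise use $|Z|^p\le N^{1-p}|Z|+N^{2-p}Z^2$ and $\mathbb E|Z|\le2P(s)$, which give $\mathbb E|Z|^p\le3P(s)N^{1-p}$. Summing over $s$ bounds the expectation by $3B(\beta^qN)^{1-p}$.

*Second term, $p\ge2$.* The map $t\mapsto\min\{V(s),\omega+\lambda t^{p-1}\}$ has nonzero slope only where $\lambda t^{p-1}\le B$. There the slope is
$$(p-1)\lambda^{q-1}(\lambda t^{p-1})^{2-q}\le(p-1)B\beta^{-q}.$$
The term is thus at most $(p-1)B\beta^{-q}\|\hat P-P\|_2^2$, whose expectation is at most $(p-1)B/(\beta^qN)$. ∎

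**Proof of Theorem 5.1.** Let $\zeta=\max_{s,a}|\kappa_{\hat P_{s,a}}(V^*)-\kappa_{P_{s,a}}(V^*)|$, $d=\mathrm{sp}(\hat V^*-V^*)$ and $\alpha=c_0/H_{\epsilon/2}$. Applying (1) to $\hat T$ at accuracy $\epsilon/2$ gives
$$d\le\mathrm{sp}(\hat T\hat V^*-\hat TV^*)+2\zeta\le(1-\alpha)d+\alpha\epsilon/2+2\zeta.$$
Hence $\mathrm{sp}(\hat Q^*-Q^*)\le d+2\zeta\le\epsilon/2+4\zeta/\alpha$. This is at most $\epsilon$ once $\zeta\le c_p\eta/\beta$.

Apply Lemma 5.4 with $B=2/\beta$ and failure probability $\delta/(SA)$, and take a union bound. Since $\eta\le\beta\le1/2$, the stated $N$ makes $\zeta$ this small. The claim about policies follows because differences of Q-values are preserved up to $\epsilon$. ∎

## Appendix D. Lower bounds

### D.1 The instances

We use rewards in $[-1,1]$ and build instances with gap at least $4\epsilon$. Replacing $r$ by $(1+r)/2$ then halves the gap and preserves the greedy policies of $Q^*$ and of every $Q_k$.

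Set
$$w=12\epsilon,\qquad z=\frac1{2\beta},\qquad n=\lceil S/2\rceil,$$
$$K_0=\min\{S(\beta\epsilon)^{q-1},(4\beta)^{-q}\},\qquad K=\max\{1,\lfloor K_0\rfloor\}.$$
Under Assumption 3.4, we have $w\le1$, $K\le S/4$ and $K_0/2\le K\le(4\beta)^{-q}$.

There are $n$ *low* states and $S-n$ *high* states. Three distinct low states are the sink $o$, the hub $h$ and the decision state $x$. For a nonnegative vector $\nu$ on the high states, with mass $|\nu|\le1/2$, define
$$P^\nu=\nu+(1-|\nu|)\mathbf 1_h,\qquad \mathcal E(\nu)=\|\nu\|_p^p+n^{1-p}|\nu|^p-\beta^p.$$
The adversary can remove $\nu$ and spread its mass uniformly over the low states exactly when $\mathcal E(\nu)\le0$.

Let $\nu_0$ equal $\tau$ on $K$ high states and 0 elsewhere, with $\tau$ chosen so that $\mathcal E(\nu_0)=0$. This means $K\tau^p(1+(K/n)^{p-1})=\beta^p$. Its mass $m=K\tau$ lies between $2^{-1/p}\beta K^{1/q}$ and $\beta K^{1/q}$. When $S\ge\bar H_\epsilon$, we have $K_0=(4\beta)^{-q}$. Therefore
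$$\beta/2\le m\le1/4,\qquad\text{and}\qquad m\ge1/8\ \text{ if }S\ge\bar H_\epsilon. \tag{4}$$
Using $K\le\max\{1,S(\beta\epsilon)^{q-1}\}$ in the first line and $K\ge K_0/2$ in the second, we also get
$$\begin{aligned}
m/n&\le2\beta K^{1/q}/S\le2\rho,\\
\tau(\beta\epsilon)^{q-1}&\le\beta K^{-1/p}(\beta\epsilon)^{q-1}\le2\beta\max\{(\beta\epsilon/S)^{1/p},(4\beta^2\epsilon)^{q-1}\}\le C_p\rho.
\end{aligned} \tag{5}$$

Call $\nu$ *admissible* if $|\nu|\le2m$ and $\|\nu\|_\infty\le2\tau$. For admissible $\nu$ and $r_0\in[0,1]$, the RMDP $M(\nu,r_0)$ has one main action in each state:

| State | Reward | Nominal row |
|---|---|---|
| sink $o$ | $0$ | $\mathbf 1_o$ |
| high state $s$ | $1$ | $\mathbf 1_s$ |
| hub $h$ | $r_0$ | $P^\nu$ |
| other low states, including $x$ | $0$ | $P^{\nu_0}$ |

The main action at $x$ is called *stay*. A second action at $x$, *quit*, has reward $8\epsilon$ and row $\mathbf 1_o$. All remaining actions have reward $-1$ and row $\mathbf 1_o$.

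By induction, $V_k\ge0$ and $V_k(o)=0$. So for all $k\ge1$, and in the limit, quit has Q-value $8\epsilon$ and the remaining actions have Q-value $-1$. The only choice that matters is between stay and quit.

### D.2 Which action is optimal

Put $\lambda=z/(2(2\tau)^{p-1})$. For $u\in[0,w]$, let $W_u$ equal 0 at $o$, $w+u$ at $h$, $w$ at the other low states, and $w+z$ at the high states.

**Lemma D.1.** There is $C_1$, depending only on $p$, such that every admissible $\nu$ satisfies
$$\kappa_{P^\nu}(W_u)\ge w+\frac u2+\frac\lambda p\,\mathcal E(\nu)-C_1\rho w.$$

*Proof.* Let $b=|\nu|/n\le2\tau$ and $\omega=w+\lambda b^{p-1}$. Define $\phi_s(t)=t(W_u(s)-\omega)+\lambda|t|^p/p$. Every feasible perturbation $y$ sums to zero and has $\|y\|_p\le\beta$, so
$$yW_u\ge\sum_s\phi_s(y(s))-\lambda\beta^p/p.$$
We bound each summand.

- At a high state, $\phi_s'(t)\ge z-2\lambda(2\tau)^{p-1}=0$ for $t\ge-2\tau$. Since $y(s)\ge-\nu(s)\ge-2\tau$, we get $\phi_s(y(s))\ge\phi_s(-\nu(s))$.
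- At a low state other than $o$ and $h$, the function $\phi_s$ is $\phi(t)=-\lambda b^{p-1}t+\lambda|t|^p/p$, which is minimal at $t=b$.
- At $o$ and $h$, we have $\phi_s(t)=\phi(t)+\sigma_st$ with $|\sigma_s|\le w$. Its minimizer has absolute value at most $\ell=(b^{p-1}+w/\lambda)^{q-1}$. Hence $\phi_s\ge\phi(b)-w\ell$.

Summing, and using $nb=|\nu|$, gives
$$yW_u\ge-|\nu|z+\frac\lambda p\,\mathcal E(\nu)-2w\ell.$$
Also $P^\nu W_u=w+|\nu|z+(1-|\nu|)u$, with $|\nu|\le1/2$. Finally, (5) gives
$$\ell\le2^{q-1}\big(2m/n+2\tau(4\beta w)^{q-1}\big)\le C_p\rho.\qquad∎$$

From now on, fix
$$u=4w(1-\gamma+C_1\rho)\le C_p\,\epsilon/H_\epsilon.$$
Assumption 3.4 ensures that $1-\gamma\le1/8$ and $C_1\rho\le1/8$, so $u\le w$.

**Lemma D.2.** In $M(\nu,r_0)$:

1. If $\mathcal E(\nu)\le0$, then $Q_{k+1}(x,\text{stay})\le4\epsilon+kr_0$ for all $k\ge0$.
2. If $r_0+\gamma\lambda\mathcal E(\nu)/p\ge u$, then $Q^*(x,\text{stay})\ge12\epsilon$.

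*Proof.* For part 1, we show by induction that $V_k(x)\le8\epsilon+kr_0$ and that $V_k\le4\epsilon+kr_0$ at the other low states. Given these bounds and $V_k(o)=0$, the average of $V_k$ over the low states is at most $4\epsilon+kr_0$. Uniform spreading is feasible for both $P^\nu$ and $P^{\nu_0}$, so both worst-case expectations are at most $4\epsilon+kr_0$. This gives the claim and the induction step.

For part 2, we check that $TW_u\ge W_u$. This is clear at $o$. At a high state, every feasible row keeps mass at least $1-\beta$ on that state. So
$$TW_u\ge1+\gamma(1-\beta)(w+z)\ge w+z,$$
because $(1-\gamma+\beta)(w+z)\le\frac{5\beta}4\cdot\frac3{4\beta}<1$. For the row $P^{\nu_0}$, Lemma D.1 gives
$$\gamma\kappa_{P^{\nu_0}}(W_u)\ge\gamma\big(w+u/2-C_1\rho w\big)\ge\gamma(3-2\gamma)w\ge w,$$
since $\gamma\ge1/2$. At the hub, the same computation gives $TW_u(h)\ge w+r_0+\gamma\lambda\mathcal E(\nu)/p\ge w+u$.

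By monotonicity, $V^*\ge W_u$. Hence $Q^*(x,\text{stay})\ge\gamma\kappa_{P^{\nu_0}}(W_u)\ge w$. ∎

### D.3 Proof of Theorem 4.2

Take $M(\nu_0,u)$. Both parts of Lemma D.2 apply. By part 2, stay is better than quit by at least $4\epsilon$. By part 1, $Q_k$ strictly prefers quit whenever $(k-1)u<4\epsilon$. This covers all $1\le k\le c_pH_\epsilon$. ∎

### D.4 Proof of Theorem 5.2

We use the instances $M(\nu,0)$, which differ in a single row. We have $\lambda\beta^p\ge\lambda K\tau^p=2^{-p}mz$ and $u\le C_p\eta/\beta$. Lemma D.2 therefore gives a constant $C_2$, depending only on $p$, such that
$$\mathcal E(\nu)\le0\ \Rightarrow\ \text{quit is optimal},\qquad \mathcal E(\nu)\ge C_2\beta^p\eta/m\ \Rightarrow\ \text{stay is optimal}. \tag{6}$$
In both cases the gap is at least $4\epsilon$.

**Part 1.** Let $t=C_2\eta/m$. By (4), $t\le2C_2\epsilon\le1$, so $\nu_1=(1+t)\nu_0$ is admissible. Moreover,
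$$\mathcal E(\nu_1)=((1+t)^p-1)\beta^p\ge t\beta^p.$$
By (6), the algorithm distinguishes $\nu_0$ from $\nu_1$, so the two laws of the data are at total variation distance at least $1/2$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\frac12\le N\,\mathrm{KL}(P^{\nu_1}\|P^{\nu_0})\le\frac{Nt^2m}{1-m}\le\frac{2C_2^2N\eta^2}{m}.$$
Both claims follow from (4).

**Part 2.** Here $\eta=(\beta^2\epsilon)^q$ and $m\ge1/8$. We use moment matching as in Jiao et al. (2015) and Wu and Yang (2016). The threshold $p=3/2$ already appears in the former's rates for power sums. States are paired as in Paninski (2008), which keeps the total mass fixed.

*Two priors.* Let $f(t)=t^p+(1-t)^p$, which maps $[0,1]$ into $[0,1]$, and let $L=\lceil\log_2(10\eta^{-q})\rceil$. Let $g$ be a best uniform approximation of $f$ on $[0,1]$ by a polynomial of degree at most $L$, with error $D_L\le1$.

Markov's inequality states that such polynomials satisfy $\|g'\|_\infty\le2L^2\|g\|_\infty$ on $[0,1]$. Applying it twice gives $\|g''\|_\infty\le8L^4$. As $(1-t)^p$ is convex, for $t\le1/2$ we have
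$$(2^p-2)t^p\le f(2t)-2f(t)+f(0)\le4D_L+8L^4t^2.$$
Choosing $t^{2-p}=(2^p-2)/(16L^4)$ yields $D_L\ge D:=c_pL^{-4p/(2-p)}$.

By the Hahn–Banach and Riesz theorems, some signed measure of norm 1 annihilates all polynomials of degree at most $L$ and integrates $f$ to $D_L$. Doubling its negative and positive parts gives probability laws $\Pi_0,\Pi_1$ on $[0,1]$. They have equal moments up to order $L$, and $\Pi_1f-\Pi_0f\ge2D$. Put $F=\Pi_0f+D/2\in[0,1]$.

*The rows.* Let $J=\lfloor c\,\beta^{-q}(D/\eta)^{q-1}\rfloor$, where $c\le1/16$ depends only on $p$ and is small enough that
$$m^pJ^{1-p}D\ge C_2\beta^p\eta/m. \tag{7}$$
We have $J\le\eta^{-q}$ and $J\le S/16$. Recall that $K\le\beta^{-q}$, that $\eta\le\epsilon\le c_p$, and that $1/D$ is polylogarithmic in $1/\eta$. Hence we also have $J\ge2^{q-1}K$ and $JD^2\ge20$.

Choose $J$ disjoint pairs of high states outside the support of $\nu_0$. For $X\in[0,1]^J$, let $\xi_X$ give the $i$-th pair the masses $mX_i/J$ and $m(1-X_i)/J$. For $\sigma\in[0,1]$, the vector $\nu_X=\sigma\nu_0+\xi_X$ is admissible. With $\bar f=J^{-1}\sum_if(X_i)$,
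$$\mathcal E(\nu_X)=G(\sigma)+m^pJ^{1-p}(\bar f-F),$$
where
$$G(\sigma)=\sigma^pK\tau^p+n^{1-p}(1+\sigma)^pm^p+m^pJ^{1-p}F-\beta^p.$$
We have $G(1)\ge\mathcal E(\nu_0)=0$ and $G(0)\le2m^pJ^{1-p}-m^pK^{1-p}\le0$. Fix $\sigma$ with $G(\sigma)=0$.

Draw the $X_i$ independently from one of the two priors. By Chebyshev's inequality, with probability at least $0.95$, we have $\bar f\le F$ under $\Pi_0$ and $\bar f\ge F+D$ under $\Pi_1$. By (6) and (7), the algorithm therefore outputs quit with probability above $0.7$ under $\Pi_0$, and below $0.3$ under $\Pi_1$.

*Indistinguishability.* Suppose $N\le J$. Reveal the samples of the row $P^{\nu_X}$, except for the position within each pair. The law of this information does not depend on $X$.

Given this information, the pairs are independent. If a pair received $k\le L$ samples, each pattern of positions within it has probability $\mathbb E[X_i^j(1-X_i)^{k-j}]$ for some $j$. This is the same under both priors. The total variation distance between the two laws of the data is thus at most the probability that some pair receives more than $L$ samples. That probability is at most
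$$J\binom N{L+1}J^{-(L+1)}\le\frac{J}{(L+1)!}\le\frac{J}{2^L}\le0.1.$$
This contradicts the separation of $0.4$ obtained above. Hence $N>J$, which is the claimed bound. ∎
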